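\documentclass[11pt]{article}
\usepackage[sort&compress,numbers,comma,square]{natbib}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\drg}{\mathrm{G}}
\newcommand{\ev}{\lambda}
\newcommand{\sev}{\lambda_\star}
\newcommand{\sr}{\varrho}
\DeclareMathOperator{\pr}{P}
\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\var}{Var}

\begin{document}
\begin{center}
  \textbf{A short proof of Chi's bounds on the extremal eigenvalues\\
    of random reversible Markov matrices} \\[1ex]
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  For fixed $c>0$ and $p>0$, consider the Markov matrix obtained from
  the adjacency matrix of an Erd\H{o}s--R\'enyi graph $\drg(n,p/n)$ by
  increasing all entries by $c/n$ and rescaling the rows.  Chi proved
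  that, with probability tending to 1, any fixed number of its
  nontrivial eigenvalues at either end of the spectrum have absolute
  values between $b$ and $1/\sqrt{1+c/k}$.  Here
  $k=\lfloor p\rfloor+1$ and $b<1/\sqrt{1+c}$ is any positive constant.
  We give a short elementary proof.  The upper bound follows by
  orienting the graph with outdegrees at most $k$ and applying the
  arithmetic--geometric mean inequality to each edge.  The lower bound
  follows by counting the components that are stars.  No limiting
  spectral distribution is needed, and the exceptional probability is
  $O(1/n)$.
\end{abstract}

\section{Introduction} \label{s:intro}
A natural way to generate a random reversible Markov chain is to put
random weights on the edges of a complete graph and walk according to
the weights.  If the weights are positive and i.i.d., with a fixed law
of finite fourth moment, the spectral gap tends to 1 as the graph grows
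\cite{bcc}, so the mixing rate cannot be adjusted.  Chi \cite{chi}
showed that it can be adjusted when the weights come from a sparse
random graph.  The purpose of this note is to simplify the proof.

Fix $c>0$ and $p>0$.  For $n>p$, let $G_n\sim\drg(n,p/n)$ be the graph
on $\{1,\ldots,n\}$ whose possible edges are present independently with
probability $p/n$.  Write $A_n$ for its adjacency matrix, $D_n$ for the
diagonal matrix whose $u$th entry is $c$ plus the degree of $u$, and
$J_n$ for the $n\times n$ matrix with all entries $1/n$.  The Markov
matrix in question is
\begin{align*}
  M_n = D_n^{-1}(cJ_n+A_n).
\end{align*}
It is similar to a symmetric matrix, so it has real eigenvalues
$\ev_1(M_n)\le\cdots\le\ev_n(M_n)=1$.  Its spectral gap is
$1-\sev(M_n)$, where $\sev(M_n)=\max_{i<n}|\ev_i(M_n)|$.  The same
regularization is used in spectral clustering \cite{llv,dct}.  As in
\cite{chi}, put
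\begin{align*}
  \tau_c=1/\sqrt{1+c}.
\end{align*}

\begin{theorem} \label{t:gap}
  Let $c>0$, $p>0$ and $0<b<\tau_c$ be fixed, and put
  $k=\lfloor p\rfloor+1$.  There is $\delta=\delta(b,c,p)>0$ such that,
  with probability $1-O(1/n)$,
  \begin{align*}
    b\le\ev_{n-l}(M_n)\le\tau_{c/k}
    \quad\text{and}\quad
    -\tau_{c/k}\le\ev_l(M_n)\le-b
    \qquad\text{for all } 1\le l\le\delta n.
  \end{align*}
\end{theorem}

Keeping $l$ fixed gives Theorem 1 of \cite{chi}.  For $p<1$, it follows
that the spectral gap converges in probability to $1-\tau_c$, which can
be given any value in $(0,1)$.

The proof in \cite{chi} is the only earlier one we know.  For the upper
bound, it derives an identity for Perron eigenvectors weighted by graph
distance, and analyzes the identity separately for trees and unicyclic
graphs.  It then reaches $p\ge1$ by conditioning a sum of $k$
independent subcritical graphs to have no multiple edges.  For the
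lower bound, it proves convergence of the empirical spectral
distribution, using local convergence to a Galton--Watson tree and
variance estimates for all moments, and then locates the edge of the
limit.  That convergence is a separate result, which we neither use nor
reprove.

We retain three ideas from \cite{chi}: removing $J_n$ by interlacing,
splitting the graph into $k$ subcritical pieces, and using stars to
approach $\tau_c$.  The simplification is that the pieces now serve
only to orient the edges.  A single inequality in two variables then
gives the upper bound for every $p$, and a random coloring of the edges
replaces the conditioning.  The stars are found in $G_n$ itself, where
they carry explicit eigenvectors.  Interlacing is the only result that
we quote.

The tools have their own history.  Hayes \cite{hayes} showed that a
graph with maximum degree $\Delta\ge2k$ and an orientation with
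outdegrees at most $k$ has adjacency spectral radius at most
$2\sqrt{k(\Delta-k)}$; see also \cite{dm}.  Lemma \ref{l:form} below is
a version of that bound which keeps track of the individual degrees,
and its proof is the familiar weighting argument of the Schur test.
For trees and $k=1$, it amounts to the known positivity of the deformed
Laplacian, or Bethe Hessian (see \cite{dot}, Proposition 7), whose link
to regularization is discussed in \cite{dct}.  A related decomposition,
with parts having few entries in each row or in each column, appears in
\cite{llv}.  The two facts on random graphs that we need, concerning
subcritical components and isolated trees, go back to Erd\H{o}s and
R\'enyi \cite{er}.  We include proofs, using the standard counting
arguments (cf.\ \cite{jlr}).  Much sharper results on orienting random
graphs are available \cite{csw,fr}, but are not required.

Section \ref{s:upper} treats the upper bound.  Section \ref{s:lower}
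treats the lower bound and completes the proof of Theorem \ref{t:gap}.

\subsection{Notation}
Graphs are finite and simple, and the vertices of a path are distinct.
A graph $G$ has adjacency matrix $A_G$ and degrees $d(u,G)$.  It is
\emph{$k$-orientable} if its edges can be directed so that at most $k$
of them leave each vertex.  The transpose of $x$ is $x'$, and $1_n$ is
the all-ones vector.  Real eigenvalues are listed in increasing order
with multiplicity, and $\sr$ stands for the spectral radius.  Constants
in $O(\cdot)$ may depend on the fixed parameters, but not on $n$.

\section{Upper bound from orientations} \label{s:upper}
Put $K_n=D_n^{-1}A_n$.  The matrices $K_n$ and $M_n$ are similar to $B$
and $B+zz'$, respectively, where $B=D_n^{-1/2}A_nD_n^{-1/2}$ and
$z=\sqrt{c/n}\,D_n^{-1/2}1_n$.  For any real symmetric $B$ and real
vector $z$, Weyl's interlacing inequality states that
$\ev_i(B)\le\ev_i(B+zz')\le\ev_{i+1}(B)$ (\cite{hj}, Section 4.3).
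Hence
\begin{align} \label{e:interlace}
  \ev_i(K_n)\le\ev_i(M_n)\le\ev_{i+1}(K_n), \qquad 1\le i<n,
\end{align}
and we may work with $K_n$.

\begin{prop} \label{p:upper}
  Fix $c,p>0$ and let $k=\lfloor p\rfloor+1$.  With probability
  $1-O(1/n)$, $\sr(K_n)\le\tau_{c/k}$.
\end{prop}

The first of the two lemmas used in the proof is deterministic.

\begin{lemma} \label{l:form}
  Let $c>0$ and $k\ge1$.  If $G$ is $k$-orientable, then for every real
  vector $x$,
  \begin{align*}
    |x'A_Gx|\le\tau_{c/k}\sum_u[c+d(u,G)]x_u^2.
  \end{align*}
\end{lemma}
\begin{proof}
  Write $\tau=\tau_{c/k}$, so that $\tau^{-2}=1+c/k$.  For an edge
  directed from $u$ to $v$,
  \begin{align*}
    2|x_ux_v|\le\tau^{-1}x_u^2+\tau x_v^2
    =\tau\left[x_u^2+x_v^2+(c/k)x_u^2\right].
  \end{align*}
  Sum over the edges.  The first two terms in the bracket add up to
  $\sum_u d(u,G)x_u^2$.  The third adds up to at most $c\sum_u x_u^2$,
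  because at most $k$ edges leave each $u$.
\end{proof}

\begin{lemma} \label{l:orient}
  For fixed $0<q<1$, a graph $H\sim\drg(n,q/n)$ is $1$-orientable with
  probability $1-O(1/n)$.
\end{lemma}
\begin{proof}
  A chord of a path is an edge that joins two of its vertices and is
  not an edge of the path.  Call a path $v_1,\ldots,v_s$ \emph{bad} if
  it has two distinct chords, one incident to $v_1$ and the other to
  $v_s$.  There are at most $n^s$ choices for the path and $s^2$ for
  the chords, and together they have $s+1$ edges.  Thus
  \begin{align*}
    \pr\{H\text{ has a bad path}\}
    \le\sum_{s\ge1}n^s s^2(q/n)^{s+1}
    =\frac1n\sum_{s\ge1}s^2q^{s+1}=O(1/n).
  \end{align*}

  We show by induction on the number of edges that a graph with no bad
  path is $1$-orientable.  This is trivial if there are no edges.  If
  some vertex has degree 1, direct its edge away from it and orient the
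  other edges by induction.  Otherwise, consider any longest path
  $v_1,\ldots,v_s$.  Each end has at least two neighbors, all on the
  path, so each end is incident to a chord.  As the path is not bad,
  $\{v_1,v_s\}$ is the only chord at either end.  So the path closes up
  to a cycle, and its ends have degree 2.  Every vertex of this cycle
  is itself an end of a longest path, and hence also has degree 2.  The
  cycle is therefore a component.  Orient it cyclically, and orient the
  other edges by induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:upper}]
  Give each edge of $G_n$ one of $k$ colors, uniformly and
  independently.  The edges of any one color form a $\drg(n,q/n)$ graph
  with $q=p/k<1$.  By Lemma \ref{l:orient} and a union bound, all $k$
  of these graphs are $1$-orientable with probability $1-O(1/n)$, and
  then $G_n$ is $k$-orientable.  On this event, if $K_nx=\ev x$ with
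  $x\ne0$ real, Lemma \ref{l:form} gives
  $|\ev|\,x'D_nx=|x'A_nx|\le\tau_{c/k}\,x'D_nx$, so
  $|\ev|\le\tau_{c/k}$.
\end{proof}

\section{Lower bound from isolated stars} \label{s:lower}
The lower bound comes from eigenvalues of $K_n$ that can be written
down exactly.

\begin{prop} \label{p:lower}
  Fix $c,p>0$ and $0<b<\tau_c$.  There are constants $\theta>b$ and
  $\delta>0$ such that, with probability $1-O(1/n)$, each of $\theta$
  and $-\theta$ is an eigenvalue of $K_n$ of multiplicity at least
  $\delta n+1$.
\end{prop}
\begin{proof}
  Choose an integer $s\ge2$ so large that
  $\theta:=\tau_c\sqrt{s/(c+s)}>b$.  Suppose a component of $G_n$ is a
  star with $s$ leaves.  Let $x$ equal $1$ on its leaves,
  $\pm(1+c)\theta$ at its center, and $0$ elsewhere.  Then $K_nx$ equals
  $\pm\theta$ on the leaves, $s/(c+s)=(1+c)\theta^2$ at the center, and
  $0$ elsewhere.  That is, $K_nx=\pm\theta x$.  Different components
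  give vectors with disjoint supports, so both multiplicities are at
  least the number $X$ of such components.

  Put $t=s+1$.  A given set of $t$ vertices forms such a component with
  probability $\pi_n=t(p/n)^s(1-p/n)^{\binom s2+t(n-t)}$.  Therefore
  \begin{align*}
    \frac{\mean X}{n}=\frac1n\binom nt\pi_n
    \to\frac{p^se^{-pt}}{s!}=:2\delta>0.
  \end{align*}
  Two distinct sets that intersect cannot both form components.  Two
  disjoint sets both form such components with probability
  $\pi_n^2(1-p/n)^{-t^2}$, since $\pi_n^2$ counts the $t^2$ absent
  edges between them twice.  Hence
  \begin{align*}
    \var X\le\mean X+\left[(1-p/n)^{-t^2}-1\right](\mean X)^2=O(n),
  \end{align*}
  and Chebyshev's inequality gives $\pr\{X<\delta n+1\}=O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gap}]
  With probability $1-O(1/n)$, the conclusions of Propositions
  \ref{p:upper} and \ref{p:lower} both hold.  Then for
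  $1\le l\le\delta n$, each of $\pm\theta$ occurs at least $l+1$ times
  in the spectrum of $K_n$, and \eqref{e:interlace} yields
  \begin{gather*}
    b<\theta\le\ev_{n-l}(K_n)\le\ev_{n-l}(M_n)\le\ev_{n-l+1}(K_n)
    \le\tau_{c/k},\\
    -\tau_{c/k}\le\ev_l(K_n)\le\ev_l(M_n)\le\ev_{l+1}(K_n)
    \le-\theta<-b. \qedhere
  \end{gather*}
\end{proof}

We close with a remark on tightness.  The simulations in \cite{chi}
suggest that $\tau_{c/k}$ is not the best upper bound.  Indeed, for
$p\ge1$, the argument above allows $k$ in Theorem \ref{t:gap} to be
replaced by any fixed real $\kappa>p$.  Since $\tau_{c/\kappa}$
increases with $\kappa$, it is enough to take $\kappa=r/m$ with
integers $r>m\ge1$.  Color the edges at random with $r$ colors.  Each
set of $m$ colors selects a graph $H\sim\drg(n,p/(\kappa n))$, and with
probability $1-O(1/n)$ all $\binom rm$ of these graphs are
$1$-orientable.  For each of them, Lemma \ref{l:form} with parameters
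$c/\kappa$ and $1$ gives
\begin{align*}
  |x'A_Hx|\le\tau_{c/\kappa}\sum_u[c/\kappa+d(u,H)]x_u^2.
\end{align*}
Every edge of $G_n$ lies in a fraction $1/\kappa$ of the graphs.
Averaging over them, as is done for adjacency matrices in \cite{dm}, we
get $|x'A_nx|\le\tau_{c/\kappa}\,x'D_nx$ and hence
$\sr(K_n)\le\tau_{c/\kappa}$.  In particular, letting
$\kappa\downarrow1$ shows that $\sev(M_n)\to\tau_c$ in probability for
$p=1$ as well.

\end{document}
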